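# Bidirectional Non-Convex Adaptive Federated Learning at the Optimal Statistical Rate for Every Smoothness and Noise Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated learning with biased compression and lazy transmission in both directions. Client $i$ has its own smoothness constant $L_i$ and noise level $\sigma_i$. In each of $T$ rounds, $n$ of the $m$ clients compute $K$ stochastic gradients each. The standard leading term in this setting is $\sqrt{L_f\bar\sigma^2\Delta/(nKT)}$, even without compression, where $L_f$ is the smoothness of the average loss, $\bar\sigma^2$ the average variance and $\Delta$ the initial gap.

We give an algorithm, FedBLEA, that replaces $L_f\bar\sigma^2$ by an explicit quantity $\Lambda$, which is never larger and can be smaller by an arbitrary factor. It needs no uniform bound on gradients, iterates or heterogeneity. We also prove that no randomized algorithm, with any amount of communication, can improve on $\Lambda$ by more than a universal constant. This determines the leading term of the minimax rate for every choice of $L_f$ and $(L_i,\sigma_i)_{i\le m}$.

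## 1 Introduction

In federated learning (FL), clients train a common model through a server while keeping their data (McMahan et al., 2017). Two obstacles shape its theory. 1) Clients differ, in their minimizers and also in the curvature of their losses and the noise of their gradients. 2) Communication is expensive, on the downlink as well as the uplink.

The second obstacle is usually met by (i) local computation, (ii) compression, or (iii) lazy aggregation, which omits messages that carry little news. The paper *Bidirectional Communication-Efficient Non-Convex Adaptive Federated Learning*, cited below as [BCE], combines all three with an AMSGrad server. Its main result, Theorem 4.5, assumes bounded gradients, iterates and heterogeneity, and its proof uses a further condition on the compressor. The bound contains a term that does not vanish as $T\to\infty$ under the recommended step sizes. The $\mathcal O(1/T)$ rate claimed there is for $T=\mathcal O(Km)$.

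Other methods converge with the leading term of uncompressed mini-batch SGD. That term is known to be optimal when one smoothness constant and one variance describe all clients. It leaves the first obstacle unaddressed, because it multiplies the noise of each client by the curvature of all the others. We therefore ask: **What is the best rate for a given profile of smoothness and noise, and can it be reached with lazy, compressed communication in both directions?**

**Main contributions**

- We propose FedBLEA. For compressors with contraction parameter $\delta$ it satisfies
$$\mathbb E\|\nabla f(\theta_{\rm out})\|^2=\mathcal O\Big(\sqrt{\frac{\Lambda\Delta}{nKT}}+\frac{\bar\sigma^2}{nKT}\Big)+\tilde{\mathcal O}\Big(\frac{mL_f\Delta}{n\delta T}\Big),$$
up to an exponentially small initialization term (Theorem 4.2). This removes the error floor and the extra assumptions of [BCE].

- The constant $\Lambda$, defined in (1), is at most $L_f\bar\sigma^2$. It can be smaller by a factor of order $m$ with equal noise levels, and by any factor with two clients (Section 5).

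- We prove a lower bound matching both statistical terms, for every profile and all randomized algorithms, with no logarithmic loss (Theorem 4.3).

## 2 Related Work

**Adaptive gradient methods:** AMSGrad (Reddi et al., 2018) was combined with compressed FL by Wang et al. (2022), on which [BCE] builds. We cap its preconditioner, as in AdaBound (Luo et al., 2019). Our clients use double exponential smoothing, a classical filter (Brown, 1963) that Chen et al. (2023) adapted to single-machine optimizers.

**Federated learning:** EF21-SGDM (Fatkhullin et al., 2023) reaches the mini-batch SGD leading term with biased uplink compression and arbitrary heterogeneity. SCAFCOM (Huang et al., 2024) does so under partial participation, and M4 (Begunov & Tyurin, 2026) with unbiased compression in both directions. These are the closest upper bounds. Each uses one momentum parameter for all clients, and none has a leading constant below $L_f\bar\sigma^2$.

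Unequal constants have been exploited in other ways. Gradient sliding (Lan, 2016) treats the parts of a convex sum at different frequencies. Richtárik et al. (2024) improve the dependence on the $L_i$ in the deterministic term of error feedback. Chen, Wei and Luo (2026) study unequal variances in decentralized optimization. We know of no earlier determination of the joint dependence on $(L_i,\sigma_i)_i$.

**Efficient communication:** Lazy aggregation is due to Chen et al. (2018). Our transmission rule combines known devices: compression of residuals (Richtárik et al., 2021), repeated compression (Huang et al., 2022), and the trigger of CLAG (Richtárik et al., 2022).

**Lower bounds:** The bounds of Arjevani et al. (2023) and Huang et al. (2022) use the chain function of Carmon et al. (2020), with a single smoothness constant. Peng et al. (2026) treat noiseless finite sums with a common bound on the $L_i$. We borrow hidden random directions from Carmon et al. and the Bernoulli oracle from Arjevani et al. In place of the chain we use a periodic construction that couples many length scales.

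**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides a universal constant. Squares, roots, quotients, maxima and minima of vectors are coordinatewise. We write
$$\bar L=\frac1m\sum_iL_i,\qquad \bar\sigma^2=\frac1m\sum_i\sigma_i^2,\qquad G_0=\frac1m\sum_i\|\nabla F_i(\theta_0)\|.$$
For a sequence $x=(x_0,\dots,x_{N-1})$, put $\partial x_0=0$ and $\partial x_t=x_t-x_{t-1}$. Its norms are $|x|=(\sum_t\|x_t\|^2)^{1/2}$ and $\|x\|_*=(\mathbb E|x|^2)^{1/2}$.

## 3 Preliminary

We seek a stationary point of
$$f(\theta)=\frac1m\sum_{i=1}^mF_i(\theta),\qquad\theta\in\mathbb R^d,$$
from a commonly known point $\theta_0$. Each round draws an independent, uniformly random set of $n$ clients. A sampled client may receive one compressed vector, compute $K$ stochastic gradients, and send one compressed vector. The other clients do nothing.

**Assumption 3.1** (Smoothness). $\nabla F_i$ is $L_i$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz, where $L_i>0$ and $0<L_f\le\bar L$.

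The value $L_f=\bar L$ is always valid.

**Assumption 3.2** (Initial gap). $f(\theta_0)-\inf f\le\Delta$, where $\Delta>0$.

**Assumption 3.3** (Bounded variance). Each oracle call of client $i$ uses a fresh sample and returns an unbiased estimate of $\nabla F_i(\theta)$ with variance at most $\sigma_i^2$, where $\sigma_i>0$.

**Assumption 3.4** (Biased compressor). For some $0\le q<1$ and all $x$, $\mathbb E\|\mathcal C(x)-x\|^2\le q^2\|x\|^2$. Any randomness is fresh at each use. We put $\delta=1-q^2$.

Top-$k$ and scaled sign both qualify.

**The constant $\Lambda$.** By continuity, there is $c>0$ such that the numbers $\ell_i=\min\{L_i,c\sigma_i^2\}$ have average $L_f$. When $L_f=\bar L$, simply $\ell_i=L_i$. Define
$$\rho_i=\frac{\sigma_i^2}{\ell_i},\qquad\lambda_i=\frac1m\sum_{j:\,\rho_j\ge\rho_i}\ell_j,\qquad\omega_i=\Big(\frac{\rho_i}{\lambda_i}\Big)^{1/3},$$
$$\Phi=\frac1m\sum_{i=1}^m(\sigma_i^4\ell_i\lambda_i)^{1/3},\qquad\Lambda=\Phi^{3/2}.\tag{1}$$
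Lemma C.1 shows that
$$\Lambda\le\Big(\frac1m\sum_i\sigma_i\sqrt{\ell_i}\Big)^2\le L_f\bar\sigma^2.\tag{2}$$

### 3.1 Two Strategies

**RLA Strategy** (**R**esidual **L**azy **A**ggregation). A sender holds $x$, and both ends hold a copy $\hat x$. The procedure $\mathrm{RLA}(x,\hat x,r,R)$ makes $R$ attempts and returns the final copy. In each attempt, the sender is silent if $\|x-\hat x\|\le r$. Otherwise it sends $\mathcal C(x-\hat x)$, which both ends add to $\hat x$.

**EA Strategy** (**E**xtrapolated **A**ggregation). For a window $w>0$, define
$$(E_wx)_0=x_0,\qquad(E_wx)_t=\frac{w(E_wx)_{t-1}+x_t}{w+1},\qquad\mathcal T_w=2E_w-E_w^2.$$
Client $i$ applies $\mathcal T_{w_i}$ to its stochastic gradients, using two buffers.

*Remark 3.1.* A longer window reduces noise and increases lag, so noisy clients with low curvature should use long windows. With ordinary momentum, the lags of different clients can add up. After extrapolation, lags from very different windows are nearly orthogonal over time (Lemma C.3). This is what yields the sharp constant.

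## 4 Methods

### 4.1 Federated Bidirectional Lazy Extrapolated AMSGrad

**Algorithm 1** (FedBLEA)

**Input:** $\theta_0$; integers $N\ge1$ and $H\ge R$; threshold $\tau$; windows $w_i$; step size $\eta$; constants $\beta\in[0,1)$, $\epsilon_0>0$, $\kappa\ge1$.

1. Set $\hat\theta_0^i=\theta_0$ and $v_{-1}=\hat v_{-1}=0$. Each client averages $NHK$ stochastic gradients at $\theta_0$ to obtain $y_0^i=g_0^i$, and uploads $\hat y_0^i=\mathrm{RLA}(y_0^i,0,0,NR)$.
2. For $t=0,\dots,N-1$:
   - If $t\ge1$, then for every client $i$:
     - Download $\hat\theta_t^i=\mathrm{RLA}(\theta_t,\hat\theta_{t-1}^i,\tau\|\partial\theta_t\|,R)$.
     - Average $HK$ stochastic gradients at $\hat\theta_t^i$ to obtain $g_t^i$, and set $y_t^i=(\mathcal T_{w_i}g^i)_t$.
     - Upload $\hat y_t^i=\mathrm{RLA}(y_t^i,\hat y_{t-1}^i,\tau\|\partial y_t^i\|,R)$.
   - The server sets $\hat y_t=\frac1m\sum_i\hat y_t^i$ and $v_t=\beta v_{t-1}+(1-\beta)\hat y_t^2$, and then
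$$\hat v_t=\min\{\kappa^2\epsilon_0,\max(\hat v_{t-1},v_t,\epsilon_0)\},\qquad\theta_{t+1}=\theta_t-\eta\sqrt{\epsilon_0}\,\hat y_t/\sqrt{\hat v_t}.$$
3. Output $\theta_{\rm out}$ uniformly from $\theta_0,\dots,\theta_{N-1}$.

The run consists of at most $5N$ *stages*: $N$ sampling and $N$ upload stages in Step 1, and three stages for each $t\ge1$. A sampled client performs one unit of the current stage, meaning $K$ oracle calls or one RLA attempt. A stage ends when all clients have completed it, which takes at most $H$ units each. If the round budget runs out first, the output is $\theta_0$.

### 4.2 Convergence Analysis for FedBLEA

Put $Q_0=mNHK$ and choose
$$R=\Big\lceil\frac4\delta\log\frac{2m\bar L}{L_f}\Big\rceil,\qquad0\le\tau\le\tau_*:=\min\Big\{\frac1{\sqrt m},\frac{L_f}{\bar L}\Big\},$$
$$\alpha=\frac{N\Phi^{1/4}}{\sqrt{\Delta Q_0}},\qquad w_i=\alpha\omega_i,\qquad\eta=\frac1{10\alpha\sqrt\Phi+70L_f}.\tag{3}$$

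**Full participation:** Here $n=m$.

**Theorem 4.1.** *Under Assumptions 3.1–3.4, Algorithm 1 with the parameters (3) uses at most $5NH$ rounds and $3mNR$ compressed messages, and*
$$\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le700\kappa\Big[\sqrt{\frac{\Lambda\Delta}{Q_0}}+\frac{\bar\sigma^2}{Q_0}+\frac{L_f\Delta+q^{2NR}G_0^2}{N}\Big].\tag{4}$$

*Remark 4.1.* The cap $\kappa$ controls the preconditioner, a role played by the gradient bound in [BCE]. The theorem permits coordinatewise adaptivity but shows no gain from it.

**Partial participation:** Now $1\le n\le m$.

**Theorem 4.2.** *Under Assumptions 3.1–3.4, use the parameters (3) and a budget of $T\ge60mNH/n$ rounds. Then (4) holds with $2L_f\Delta e^{-N}$ added to its right side.*

*In particular, for any $T\ge1$ take $H=R$ and $N=\lfloor nT/(60mR)\rfloor$, returning $\theta_0$ if $N=0$. Then*
$$\mathbb E\|\nabla f(\theta_{\rm out})\|^2\lesssim\kappa\Big[\sqrt{\frac{\Lambda\Delta}{nKT}}+\frac{\bar\sigma^2}{nKT}+\frac{mL_f\Delta}{n\delta T}\log\frac{2m\bar L}{L_f}+G_0^2e^{-\delta nT/(120m)}\Big].\tag{5}$$

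**Corollary 4.1.** *Let $\kappa\lesssim1$ and $N_\varepsilon=L_f\Delta/\varepsilon^2+\log(2+G_0^2/(L_f\Delta))$. For suitable $N$ and $H$, FedBLEA reaches $\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le\varepsilon^2$ in*
$$\mathcal O\Big(\frac{\Lambda\Delta}{nK\varepsilon^4}+\frac{\bar\sigma^2}{nK\varepsilon^2}+\frac mnRN_\varepsilon\Big)$$
*rounds, with $\mathcal O(mRN_\varepsilon)$ compressed messages in total.*

*Remark 4.2.* The message bound does not depend on the noise. It grows as $\varepsilon^{-2}$, while the number of rounds grows as $\varepsilon^{-4}$.

### 4.3 A Matching Lower Bound

Call an algorithm *admissible* if, in each of $T$ rounds, each sampled client makes at most $K$ oracle calls. Query points and the output may be arbitrary randomized functions of everything any party has seen. This includes local SGD steps and unlimited communication.

**Theorem 4.3.** *Fix any $m,n,K,T,\Delta,L_f$ and $(L_i,\sigma_i)_{i\le m}$ as in Section 3. There is a dimension $d$ in which every admissible algorithm has an instance satisfying Assumptions 3.1–3.3 with*
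$$\mathbb E\|\nabla f(\theta_{\rm out})\|^2\gtrsim\min\Big\{L_f\Delta,\ \sqrt{\frac{\Lambda\Delta}{nKT}}+\frac{\bar\sigma^2}{nKT}\Big\}.$$
*In these instances $G_0\to0$ as $T\to\infty$.*

Taking $\kappa=1$ in (5) gives the following.

**Corollary 4.2.** *Fix all parameters other than $T$ and $d$, including a positive upper bound on $G_0$. For all sufficiently large $T$, the dimension-free minimax error is*
$$\Theta\Big(\sqrt{\frac{\Lambda\Delta}{nKT}}\Big),$$
*with universal constants, both with and without bidirectional compression.*

## 5 Examples

We report no experiments, and instead evaluate $\Lambda$ on four profiles. The last three have $L_f=\bar L$. By Corollary 4.1, ratios of the constants below are ratios of the leading terms in the number of rounds.

**Equal clients.** If all pairs $(L_i,\sigma_i)$ coincide, then $\Lambda=L_f\bar\sigma^2$. Our result is thus consistent with the known lower bounds.

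**One sharp client.** Let $\sigma_i=\sigma$, $L_1=L$, and $L_i=L/m^2$ for $i>1$. By (2), $\Lambda\le4L\sigma^2/m^2$, whereas $L_f\bar\sigma^2\ge L\sigma^2/m$. We gain a factor of order $m$ over the guarantee for uncompressed mini-batch SGD. The gain is of order $m^2$ over bounds that use a common $L$, as [BCE] and SCAFCOM do.

**Two clients.** Let $(L_1,\sigma_1^2)=(a,1)$ and $(L_2,\sigma_2^2)=(1,a)$. Then $\Lambda\le a$, whereas $L_f\bar\sigma^2=(a+1)^2/4$.

**Many scales.** Let $L_i=4^{-i}$ and $\sigma_i=2^i$. Then $4^{-i}\le m\lambda_i\le\frac43\,4^{-i}$, so $\Lambda=\Theta(m^{-1/2})$. The middle expression in (2) equals $1$, so this simpler expression is not the minimax constant.

## 6 Conclusion

The leading term of non-convex FL is governed by $\Lambda$. Client-specific extrapolated momentum attains it, with compression and lazy transmission affecting only universal constants and lower-order terms. The tuning (3) requires known bounds $L_i,\sigma_i,L_f,\Delta$, and adapting to unknown values remains open. We do not claim that the third term of (5) is optimal.

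# Appendix

## A Proofs in Section 4.2

### A.1 Proof of Theorem 4.1

The round and message counts follow from the description of the stages. All second moments below are finite, by induction on $t$.

Write $X=\|\partial\theta\|_*$, $E_i=E_{w_i}$, $\mathcal T_i=\mathcal T_{w_i}$ and $\zeta=2(q^R+\tau)$. Since $q^R\le e^{-\delta R/2}\le\tau_*/4$, we have $\zeta\le\frac52\tau_*$.

Let $\nabla F_i(\theta)$ denote the sequence $(\nabla F_i(\theta_t))_t$, and put
$$d_t^i=\nabla F_i(\hat\theta_t^i)-\nabla F_i(\theta_t),\qquad\xi_t^i=g_t^i-\nabla F_i(\hat\theta_t^i).$$
Because $\mathcal T_i=I-(I-E_i)^2$,
$$\hat y-\nabla f(\theta)=\frac1m\sum_i\Big[-(I-E_i)^2\nabla F_i(\theta)+\mathcal T_i\xi^i+\mathcal T_id^i+(\hat y^i-y^i)\Big].$$
Call the four averages $I_1,\dots,I_4$.

**Bounding $I_1$:** For clients with $\ell_i=L_i$, we have $|\partial\nabla F_i(\theta)|\le\ell_i|\partial\theta|$ on every sample path. By Lemma C.3(a), their joint contribution has norm at most $\alpha\sqrt B\,X$, with $B$ as in Lemma C.1(b).

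The other clients share the window $\alpha\omega_{\min}$, by Lemma C.1(c). Their combined loss
$$\frac1m\sum_{i:\,\ell_i<L_i}F_i=f-\frac1m\sum_{i:\,\ell_i=L_i}F_i$$
is $2L_f$-smooth. Lemma C.3(a), applied to this one gradient sequence, bounds their contribution by $2L_f\alpha\omega_{\min}X\le2\alpha\sqrt B\,X$. Since $B\le2\Phi$,
$$\|I_1\|_*\le5\alpha\sqrt\Phi\,X.\tag{A.1}$$

**Bounding $I_2$:** The vectors $\xi_t^i$ are martingale differences in $t$ and conditionally independent across clients. They are therefore pairwise orthogonal in $L^2$. Their second moments are at most $\sigma_i^2/(NHK)$ for $t=0$ and $\sigma_i^2/(HK)$ for $t\ge1$. Lemma C.3(c) gives
$$\mathbb E\|(\mathcal T_i\xi^i)_t\|^2\le\frac{\sigma_i^2}{HK}\Big(\frac2{w_i}+\frac1N\Big).$$
Put
$$V=\frac1{mHK}\Big(\frac{2\Phi}\alpha+\frac{\bar\sigma^2}N\Big)=2\sqrt{\frac{\Lambda\Delta}{Q_0}}+\frac{\bar\sigma^2}{Q_0}.$$
By Lemma C.1(a), orthogonality and Cauchy–Schwarz,
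$$\|I_2\|_*\le\sqrt{NV},\qquad\frac1m\sum_i\|\mathcal T_i\xi^i\|_*\le\sqrt{mNV}.\tag{A.2}$$

**Bounding $I_3$:** Lemma C.2 gives $\|d^i\|_*\le\zeta L_iX$. Since $d_0^i=0$, Lemma C.3(b) yields
$$\|\mathcal T_id^i\|_*\le2\zeta L_iX,\qquad\|I_3\|_*\le2\zeta\bar LX.\tag{A.3}$$

**Bounding $I_4$:** We have $y^i=\mathcal T_i\nabla F_i(\theta)+\mathcal T_id^i+\mathcal T_i\xi^i$. Apply Lemma C.3(b) to the first summand and $|\partial x|\le2|x|$ to the others. This gives
$$\|\partial y^i\|_*\le(2+4\zeta)L_iX+2\|\mathcal T_i\xi^i\|_*.$$
By Lemma C.2, the initial upload satisfies
$$\frac2m\sum_i\big(\mathbb E\|\hat y_0^i-y_0^i\|^2\big)^{1/2}\le2q^{NR}\Big(G_0+\frac{\bar\sigma}{\sqrt{NHK}}\Big)\le2q^{NR}G_0+\zeta\sqrt{mNV}.$$
The same lemma and (A.2) now give
$$\|I_4\|_*\le\zeta(2+4\zeta)\bar LX+3\zeta\sqrt{mNV}+2q^{NR}G_0.\tag{A.4}$$

**Combining the bounds:** We have $4\zeta(1+\zeta)\bar L\le35L_f$ and $1+3\zeta\sqrt m\le9$. Thus (A.1)–(A.4) imply
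$$\|\hat y-\nabla f(\theta)\|_*\le\Gamma X+Y,\tag{A.5}$$
where $\Gamma=5\alpha\sqrt\Phi+35L_f=1/(2\eta)$ and $Y=9\sqrt{NV}+2q^{NR}G_0$.

The server step is $-\eta D_t\hat y_t$, with $D_t$ diagonal and $\kappa^{-1}I\preceq D_t\preceq I$. Use smoothness, the identity $-2\langle a,Db\rangle=\|a-b\|_D^2-\|a\|_D^2-\|b\|_D^2$, and $D_t^2\preceq D_t$. On every sample path,
$$f(\theta_{t+1})\le f(\theta_t)-\frac\eta{2\kappa}\|\nabla f(\theta_t)\|^2-\Big(\frac1{2\eta}-\frac{L_f}2\Big)\|\theta_{t+1}-\theta_t\|^2+\frac\eta2\|\hat y_t-\nabla f(\theta_t)\|^2.$$
The bracket is at least $\Gamma/2$. Summing, taking expectations and inserting (A.5) gives
$$\frac\eta{2\kappa}\|\nabla f(\theta)\|_*^2+\frac\Gamma2X^2\le\Delta+\eta\Gamma^2X^2+\eta Y^2.$$
The terms in $X^2$ cancel. Since $\alpha\sqrt\Phi\,\Delta/N=\sqrt{\Lambda\Delta/Q_0}$, we obtain
$$\frac1N\|\nabla f(\theta)\|_*^2\le2\kappa\Big[10\sqrt{\frac{\Lambda\Delta}{Q_0}}+\frac{70L_f\Delta}N+162V+\frac{8q^{2NR}G_0^2}N\Big].$$
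This implies (4). ∎

### A.2 Proof of Theorem 4.2

Index all samples and compressor randomness by client, stage and position within the stage. The iterates are then the same functions of these variables as under full participation. Client sampling affects only the finishing time.

The budget contains $20N$ disjoint blocks of $\lceil2Hm/n\rceil\le3Hm/n$ rounds. Call a block *good* if every client is sampled at least $H$ times in it. By Chernoff's bound and $H\ge4\log(2m)$, a block fails to be good with probability at most $me^{-H/4}\le1/2$.

The blocks are independent, and each good block completes the stage in progress at its start. By Chernoff's bound again, fewer than $5N$ blocks are good with probability at most $e^{-N}$. An unfinished run returns $\theta_0$, and $\|\nabla f(\theta_0)\|^2\le2L_f\Delta$. This proves the first claim.

For the second, suppose $N\ge1$. Then $NR\ge nT/(120m)$, so $Q_0\ge nKT/120$ and $q^{2NR}\le e^{-\delta nT/(120m)}$. Substitution gives (5). If $N=0$, the third term of (5) is already at least a constant times $L_f\Delta$. ∎

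### A.3 Proof of Corollary 4.1

For a large universal constant $C$, take
$$N=\lceil CN_\varepsilon\rceil,\qquad H=R+\Big\lceil\frac C{mKN}\Big(\frac{\Lambda\Delta}{\varepsilon^4}+\frac{\bar\sigma^2}{\varepsilon^2}\Big)\Big\rceil,\qquad T=\Big\lceil\frac{60mNH}n\Big\rceil.$$
Then $q^{2NR}G_0^2\le16^{-N}G_0^2\le L_f\Delta$. The first part of Theorem 4.2 gives the accuracy, and at most $3mNR$ messages are sent. ∎

## B Proof of Theorem 4.3

Symbols introduced here are local to this section. Take $\theta_0=0$ and $Q=nKT$. There are at most $Q$ oracle calls in total, and each client makes at most $Q/m$ in expectation.

### B.1 The case $\sqrt{\Lambda\Delta/Q}<384\,\bar\sigma^2/Q$

Let $d=1$ and $b=\min\{2L_f\Delta,\bar\sigma^2/(4Q)\}^{1/2}$. Consider the two instances
$$F_i^\pm(u)=\frac{\ell_i}2u^2\mp\frac{b\sigma_i^2}{\bar\sigma^2}u,$$
with additive $\mathcal N(0,\sigma_i^2)$ gradient noise. They satisfy Assumptions 3.1–3.3, with $(f^\pm)'(u)=L_fu\mp b$ and $G_0=b$.

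By the chain rule, the relative entropy between the two transcripts is at most
$$\frac Qm\sum_i\frac{2b^2\sigma_i^2}{\bar\sigma^4}\le\frac12.$$
Pinsker's inequality gives $\mathbb P_+(u_{\rm out}\le0)+\mathbb P_-(u_{\rm out}>0)\ge1/2$. One of the instances therefore has error at least $b^2/4$, which proves the theorem in this case.

### B.2 The case $\sqrt{\Lambda\Delta/Q}\ge384\,\bar\sigma^2/Q$

The instance has a periodic coordinate $u$ and many hidden directions, called *keys*. Each group of clients can see only a few keys at a given $u$, and these change on a length scale suited to the group. We show that the gradient stays large until half of the keys, by weight, have been found.

**Choosing the scales:** Put $\gamma=(\Delta/(Q\sqrt\Phi))^{1/4}$, so that $\gamma^2\Phi=\sqrt{\Lambda\Delta/Q}$. With the groups $\mathcal I_j$ and masses $\mu_j$ of Lemma C.1(e), let
$$J=\Big\{j:\ \mathcal I_j\ne\emptyset,\quad\frac{\sqrt\Phi}{7L_f}\le2^j\le Q\gamma^2\Big\}.$$
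By that lemma, $\sum_j4^j\mu_j^2\ge\Phi/12$. Indices below the range contribute at most $\Phi/49$, because $\sum_j\mu_j=L_f$. Indices above it contribute at most $8\bar\sigma^2/(Q\gamma^2)\le\Phi/48$, by (C.1) and the case hypothesis.

For $j\in J$, define $h_j=\gamma2^j$ and $a_j=\mu_jh_j$, and let $A^2=\sum_{j\in J}a_j^2$. Then
$$\frac{\gamma^2\Phi}{24}\le A^2\le8\gamma^2\Phi,\qquad\frac A{h_{\min}}\le20L_f.\tag{B.1}$$
Let $U$ be the least multiple of $h_{\max}$ that is at least $256Q\gamma^3$. Since $h_{\max}\le Q\gamma^3$, we have $U\le257Q\gamma^3$, and so $UA\lesssim\Delta$. Each $N_j=U/h_j$ is an integer and is at least $256$.

**The instance:** Fix the following functions.

- $\chi(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $0$ otherwise. Its integer translates sum to $1$, and $\int\chi=1$.
- A smooth $\bar\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, with $|\bar\chi'|\le2$.
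- $\phi(t)=\int_0^t\bar\chi(s/3)\,ds$. Thus $0\le\phi'\le1$, $\phi'=1$ on $[-3,3]$, and $|\phi(t)|\le\min\{|t|,6\}$.
- $\psi(z)=1-(1-4\|z\|^2)_+^3$ on $\mathbb R^D$, where $D=8(Q+1)$.

The function $\psi$ is $C^2$, with first and second derivatives bounded independently of $D$. Its gradient is a nonnegative multiple of $z$, and $0\le\psi(z)\le\min\{1,4\|z\|\}$. For $\|z\|\ge1/2$, we have $\psi=1$ and $\nabla\psi=0$.

For $j\in J$ and $0\le k<N_j$, let $\chi_{jk}$ and $\bar\chi_{jk}$ be the $U$-periodizations of $\chi(u/h_j-k)$ and $\bar\chi(u/h_j-k)$. Define
$$s_{jk}(u)=2+\frac1{h_j}\int_0^u\Big(\chi_{jk}(t)-\frac1{N_j}\Big)dt.$$
This function is $U$-periodic with values in $[1,3]$. Call $(j,k)$ *visible at $u$* if $\operatorname{dist}(u/h_j-k,N_j\mathbb Z)<2$. For each $j$, at most four pairs are visible.

The variable is $\theta=(u,(x_{jk}))$, with $u\in\mathbb R$ and $x_{jk}\in\mathbb R^D$. Draw the keys $e_{jk}$ independently and uniformly from the standard basis of $\mathbb R^D$. Put
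$$z_{jk}=\frac A{a_jh_j}x_{jk}-e_{jk},\qquad t_{jk}=\frac{\langle e_{jk},x_{jk}\rangle}{h_j},$$
$$W=\sum_{j,k}\Big[\frac A{2h_j}\|x_{jk}\|^2+\frac{64a_j^2h_j}As_{jk}(u)\psi(z_{jk})\Big],\qquad P_j=-h_j^2\sum_k\bar\chi_{jk}(u)\phi(t_{jk}).$$
Set $P_j=0$ for $j\notin J$. For $i\in\mathcal I_j$, let
$$F_i=\frac{\ell_i}{L_f}W+\ell_iP_j,\qquad\text{so that}\qquad f=W+\sum_{j\in J}\mu_jP_j.$$
If $j\in J$, the oracle of client $i$ returns
$$\frac{\ell_i}{L_f}\nabla W+\frac\xi{p_i}\ell_i\nabla P_j,\qquad\xi\sim\mathrm{Bernoulli}(p_i),\quad p_i=\min\Big\{1,\frac{\ell_i^2h_j^2}{\sigma_i^2}\Big\}.$$
The remaining oracles are exact.

**Checking the assumptions:** Only visible pairs contribute to $P_j$. Hence $\|\nabla P_j\|\lesssim h_j$ and $\|\nabla^2P_j\|\lesssim1$. In particular, the oracle is unbiased with variance $\lesssim\sigma_i^2$.

The Hessian of $W$ has three parts.

- The $xx$ part is block diagonal, with blocks $(A/h_j)(I+64s_{jk}\nabla^2\psi)$.
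- The $uu$ entry has size $\lesssim A^{-1}\sum_ja_j^2/h_j\le A/h_{\min}$.
- The mixed part has blocks $64(a_j/h_j)(\chi_{jk}-1/N_j)\nabla\psi$. Since $\sum_k(\chi_{jk}-1/N_j)^2\le1$, its norm is $\lesssim A/h_{\min}$.

By (B.1), $\|\nabla^2W\|\lesssim L_f$, and so $\|\nabla^2F_i\|\lesssim\ell_i$.

For the gap, $f(0)=128UA$, while everywhere
$$f\ge\sum_{j,k}\Big(\frac A{2h_j}\|x_{jk}\|^2-a_j\|x_{jk}\|\Big)\ge-\frac{UA}2.$$
Thus $f(0)-\inf f\lesssim\Delta$.

Multiply all losses and oracles by a small universal constant. Each $F_i$ is then $\ell_i$-smooth, so $f$ is $L_f$-smooth, and Assumptions 3.1–3.3 hold. This changes the error by a universal factor, so we continue with the unscaled instance. Also $\nabla W(0)=0$, which gives $G_0\lesssim\sum_ja_j\le\sqrt m\,A\to0$ as $T\to\infty$.

**Bounding the gradient:** Give the pair $(j,k)$ the weight $\nu_j=a_j^2/(A^2N_j)$. The weights of all pairs sum to $1$. We claim that at every point
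$$\sum_{j,k}\nu_j\psi(z_{jk})\ge\frac12\quad\Longrightarrow\quad\|\nabla f\|\ge\frac A{33}.\tag{B.2}$$

The gradient in the block $x_{jk}$ is
$$\nabla_{jk}f=a_j\big[(1+c_{jk})z_{jk}+(1-\bar\chi_{jk}(u)\phi'(t_{jk}))e_{jk}\big]$$
for some $c_{jk}\ge0$. Hence $\|\nabla_{jk}f\|\ge a_j(\|z_{jk}\|-1)$, and
$$|t_{jk}|\le\frac{a_j}A(\|z_{jk}\|+1)\le\frac{\|\nabla_{jk}f\|+2a_j}A.\tag{B.3}$$

Suppose $\chi_{jk}(u)>0$, so that $\bar\chi_{jk}(u)=1$. If $\|z_{jk}\|\le2$, then $|t_{jk}|\le3$, the coefficient of $e_{jk}$ vanishes, and $\|\nabla_{jk}f\|\ge a_j\|z_{jk}\|$. If $\|z_{jk}\|>2$, then $\|\nabla_{jk}f\|\ge a_j\|z_{jk}\|/2$. In both cases
$$a_j\psi(z_{jk})\le8\|\nabla_{jk}f\|.\tag{B.4}$$

The derivative in $u$ satisfies
$$-\frac{\partial f}{\partial u}=64A\sum_{j,k}\nu_j\psi(z_{jk})-\frac{64}A\sum_{j,k}a_j^2\chi_{jk}\psi(z_{jk})+\sum_{j,k}a_jh_j\bar\chi_{jk}'\,\phi(t_{jk}).$$
Under the hypothesis of (B.2), the first term is at least $32A$. By (B.4), Cauchy–Schwarz and $\sum_{j,k}a_j^2\chi_{jk}^2\le A^2$, the second has size at most $512\|\nabla f\|$. By (B.3), the third has size at most
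$$\frac2A\sum_{(j,k)\text{ visible}}a_j(\|\nabla_{jk}f\|+2a_j)\le4\|\nabla f\|+16A.$$
Therefore $517\|\nabla f\|\ge16A$, which proves (B.2).

**Bounding the weight of the keys found:** Say that $(j,k)$ is *leaked* if a client in $\mathcal I_j$ draws $\xi=1$ at a point where the pair is visible. Say that it is *hit* if some query point, or the output, has $\|z_{jk}\|<1/2$.

A call by $i\in\mathcal I_j$ has $\xi=1$ with probability $p_i$, independently of the past, and then leaks weight at most $4\nu_j$. By Lemma C.1(e),
$$p_ih_j\le\frac{\gamma^3\omega_i^3\ell_i^2}{\sigma_i^2}=\frac{\gamma^3\ell_i}{\lambda_i}\le\frac{8\gamma^3\ell_i}{\mu_j}.$$
The expected leaked weight is therefore at most
$$\sum_{j\in J}\sum_{i\in\mathcal I_j}\frac Qm\,p_i\,\frac{4a_j^2h_j}{A^2U}\le\frac{32Q\gamma^3}U\le\frac18.$$

Next fix $(j,k)$. Condition on the other keys, the algorithm's randomness, the sampled sets and all oracle coins. Consider an auxiliary run in which $\psi(z_{jk})$ is replaced by $1$ and the $k$-th summand of $P_j$ is deleted. This run does not depend on $e_{jk}$.

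If the pair is never leaked, the two runs produce the same points up to and including the first point that hits it. The auxiliary run has at most $Q+1$ points. Each can hit at most one value of $e_{jk}$, because distinct basis vectors are $\sqrt2$ apart. So the pair is hit without being leaked with probability at most $(Q+1)/D=1/8$.

The expected weight of hit pairs is thus at most $1/4$. By Markov's inequality, with probability at least $1/2$ the pairs that are not hit have weight at least $1/2$. They all have $\psi(z_{jk})=1$ at the output. By (B.2) and (B.1),
$$\mathbb E\|\nabla f(\theta_{\rm out})\|^2\ge\frac{A^2}{2\cdot33^2}\gtrsim\sqrt{\frac{\Lambda\Delta}Q}\gtrsim\sqrt{\frac{\Lambda\Delta}Q}+\frac{\bar\sigma^2}Q.$$
This is an average over the keys, so it holds for some fixed choice of them. ∎

## C Lemmas

**Lemma C.1.** *The quantities of Section 3 have the following properties.*

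*(a) $\Phi=\frac1m\sum_i\sigma_i^2/\omega_i=\frac1m\sum_i\ell_i\lambda_i\omega_i^2$.*

*(b) The number $B=m^{-2}\sum_{i,j}\ell_i\ell_j\min(\omega_i,\omega_j)^2$ satisfies $\Phi\le B\le2\Phi$ and $B\ge L_f^2\omega_{\min}^2$.*

*(c) If $\ell_i<L_i$, then $\omega_i=\omega_{\min}$.*

*(d) Inequality (2) holds.*

*(e) For $j\in\mathbb Z$, let $\mathcal I_j=\{i:2^j\le\omega_i<2^{j+1}\}$ and $\mu_j=\frac1m\sum_{i\in\mathcal I_j}\ell_i$. Then $\mu_j\le8\lambda_i$ for $i\in\mathcal I_j$, and*
$$4^j\mu_j^2\le\frac8m\sum_{i\in\mathcal I_j}\frac{\sigma_i^2}{\omega_i},\qquad\frac\Phi{12}\le\sum_j4^j\mu_j^2\le8\Phi.\tag{C.1}$$

*Proof.* (a) Substitute $\omega_i^3=\sigma_i^2/(\ell_i\lambda_i)$.

(b) If $\rho_j\ge\rho_i$, then $\lambda_j\le\lambda_i$, and so $\omega_j\ge\omega_i$. By (a), the ordered pairs of this kind contribute exactly $\Phi$ to $B$. Every pair or its reverse is of this kind, so $\Phi\le B\le2\Phi$. The last inequality holds because the $\ell_i$ have average $L_f$.

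(c) All $\rho_j$ are at least $1/c$, and $\rho_i=1/c$ when $\ell_i<L_i$. Apply the monotonicity from (b).

(d) Let $M=\frac1m\sum_j\sigma_j\sqrt{\ell_j}=\frac1m\sum_j\ell_j\sqrt{\rho_j}$. Then $\sqrt{\rho_i}\,\lambda_i\le M$, so $\sigma_i^4\ell_i\lambda_i\le(\sigma_i\sqrt{\ell_i})^3M$. It follows that $\Phi\le M^{4/3}$. Cauchy–Schwarz gives $M^2\le L_f\bar\sigma^2$.

(e) Let $i_0$ minimize $\rho$ over $\mathcal I_j$. For $i\in\mathcal I_j$,
$$\mu_j\le\lambda_{i_0}=\lambda_i\,\frac{\rho_{i_0}}{\rho_i}\Big(\frac{\omega_i}{\omega_{i_0}}\Big)^3\le8\lambda_i.$$
Thus $4^j\mu_j^2\le\frac8m\sum_{i\in\mathcal I_j}\ell_i\lambda_i\omega_i^2$, which gives both upper bounds in (C.1). For the lower bound, $\sum_{r\in\mathbb Z}2^{-|r|}=3$ gives
$$\Phi\le B\le4\sum_{j,k}2^{-|j-k|}(2^j\mu_j)(2^k\mu_k)\le12\sum_j4^j\mu_j^2.\qquad∎$$

**Lemma C.2.** *The result $\hat x^+$ of $\mathrm{RLA}(x,\hat x,r,R)$ satisfies*
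$$\mathbb E\|x-\hat x^+\|^2\le q^{2R}\|x-\hat x\|^2+r^2.$$
*Suppose $q^R\le1/2$ and $\hat x_t=\mathrm{RLA}(x_t,\hat x_{t-1},\tau\|\partial x_t\|,R)$ for $t\ge1$, with $x_t$ determined before that call. Then*
$$\|\hat x-x\|_*\le2\big(\mathbb E\|\hat x_0-x_0\|^2\big)^{1/2}+2(q^R+\tau)\|\partial x\|_*.$$

*Proof.* Let $e_k$ be the residual after $k$ attempts, and put $Z_k=\|e_k\|^2\mathbf 1\{\|e_k\|>r\}$. A silent sender remains silent, so $\mathbb EZ_{k+1}\le q^2\mathbb EZ_k$. Together with $\|e_R\|^2\le Z_R+r^2$, this proves the first claim.

Put $u_t=(\mathbb E\|\hat x_t-x_t\|^2)^{1/2}$. The first claim and Minkowski's inequality give
$$u_t\le q^Ru_{t-1}+(q^R+\tau)\big(\mathbb E\|\partial x_t\|^2\big)^{1/2}.$$
Hence $|u|\le u_0+\frac12|u|+(q^R+\tau)\|\partial x\|_*$, which rearranges to the second claim. ∎

**Lemma C.3.** *The following hold for arbitrary vector sequences and positive windows.*

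*(a) $\big|\sum_i(I-E_{w_i})^2x^i\big|^2\le\sum_{i,j}\min(w_i,w_j)^2\,|\partial x^i|\,|\partial x^j|$.*

*(b) $|\partial\mathcal T_wx|\le2|\partial x|$. If $x_0=0$, then also $|\mathcal T_wx|\le2|x|$.*

*(c) $(\mathcal T_wx)_t=c_tx_0+\sum_{s=1}^tk_{t-s}x_s$, with deterministic coefficients satisfying $|c_t|\le1$ and $\sum_sk_s^2\le2/w$.*

*Proof.* Put $b=w/(1+w)$. The operator $E_w$ fixes constant sequences. On sequences with $x_0=0$, it is convolution with $e_s=(1-b)b^s$, $s\ge0$. On such sequences, $I-E_w$ multiplies the generating function by
$$G_w(z)=\frac{b(1-z)}{1-bz}.$$
For $|z|=1$ we have $|1-bz|^2=(1-b)^2+b|1-z|^2$. Therefore
$$|G_w(z)|\le1,\qquad\frac b{|1-bz|}\le w.\tag{C.2}$$

(a) Subtract $x_0^i$ from $x^i$, and extend the sequence constantly beyond time $N-1$. Let $P_i(z)=\sum_t\partial x_t^i\,z^t$, a polynomial. The generating function of $(I-E_{w_i})^2x^i$ is $M_iP_i$, where
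$$M_i(z)=\frac{b_i^2(1-z)}{(1-b_iz)^2}.$$
By (C.2), on the unit circle
$$|M_iM_j|=\frac{b_i^2}{|1-b_iz|^2}\,|G_{w_j}|^2\le w_i^2,$$
and symmetrically $|M_iM_j|\le w_j^2$. By Parseval's identity, the left side of (a) is at most
$$\int\Big\|\sum_iM_iP_i\Big\|^2\le\sum_{i,j}\min(w_i,w_j)^2\int\|P_i\|\,\|P_j\|,$$
where the integrals use the uniform probability measure on the circle. Cauchy–Schwarz and Parseval's identity finish the proof.

(b) On sequences with $x_0=0$, the operator $\mathcal T_w$ has multiplier $1-G_w^2$, of modulus at most $2$. It fixes constants and commutes with $\partial$. Both claims follow.

(c) The kernel is $k=2e-e*e$, and $c_t=1-\sum_{s<t}k_s$. Since
$$0\le\sum_{s<t}(e*e)_s\le\sum_{s<t}e_s\le1,$$
we have $|c_t|\le1$. Finally, $|1-G_w^2|\le2|1-G_w|$ on the circle, so
$$\sum_sk_s^2\le4\sum_se_s^2=\frac4{1+2w}\le\frac2w.\qquad∎$$
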